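# Superconvergence beyond Second Order of Splitting Positive Definite Mixed Methods for Pseudo-Hyperbolic Integro-Differential Optimal Control: A Mesh Criterion and Napoleon Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**—For the lowest order splitting positive definite mixed method on rectangles, Xu proved that the recovered optimal control converges with order two. We determine on which quasi-uniform meshes of a convex polygon a stable and consistent linear recovery can raise this order for all problems with smooth solutions. First, this is impossible on rectangular meshes. Second, on triangular meshes it is possible if and only if two geometric conditions hold. One concerns the centroids and circumcenters of the elements, and the other their moments of inertia. Third, the Napoleon tiling of an arbitrary triangle satisfies both conditions and gives order $3-\varepsilon$ on every convex polygon. On the uniformly subdivided equilateral triangle, order $4-\varepsilon$ is attained and order four cannot be exceeded.

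**Keywords:** *optimal control problems, splitting positive definite mixed finite element methods, superconvergence, lower bounds, Raviart–Thomas elements, Napoleon tilings.*

## 1. INTRODUCTION

Superconvergence of the lowest order Raviart–Thomas method is a classical subject. The scalar unknown lies within $O(h^2)$ of the cell averages of the solution [5], and duality gives no higher order in negative norms. Flux superconvergence on triangles was proved in [3, 9], assuming that adjacent elements form exact or approximate parallelograms. Error expansions on rectangles and on uniform triangulations are given in [14] and [8], and a lower bound for the eigenvalue error on rectangles in [18]. Plane wave analyses of the rotated (edge) element [11, 15] show that the equilateral lattice is exceptional: its phase error is of fourth order. This observation is the closest precursor of our examples.

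For optimal control, superconvergence of mixed methods was studied in [4]. The splitting positive definite method comes from [17] and was applied to elliptic control in [7]. Xu [16] applied it to the problem

$$\min_{u\in K}\ \frac12\int_0^T\big(\|\boldsymbol p-\boldsymbol p_d\|^2+\|y-y_d\|^2+\|u\|^2\big)\,dt,\tag{1.1}$$

$$y_{tt}-L\operatorname{div}\boldsymbol p=f+u,\qquad \boldsymbol p=\nabla y\quad\text{in }\Omega\times J,\tag{1.2}$$

$$\boldsymbol p\cdot\boldsymbol n|_{\partial\Omega}=0,\qquad y(0)=y_0,\qquad y_t(0)=y_1,\tag{1.3}$$

where $J=[0,T]$, $Lw=w+w_t-\int_0^tw\,ds$, and $K=\{u\in L^2(J;L^2(\Omega)):\int_0^T\!\int_\Omega u\ge0\}$. For regular solutions on rectangular meshes, [16] gives

$$\|P_hu-u_h\|_{L^2(L^2)}+\|u-G_hu_h\|_{L^2(L^2)}\le Ch^2,\tag{1.4}$$

where $P_h$ takes cell averages and $G_h$ is a least-squares recovery operator. The integral constraint contributes nothing to this error, so it is natural to ask whether a better mesh or recovery operator can raise the exponent.

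We answer this question for smooth solutions and quasi-uniform meshes of a convex polygon, leaving the scheme unchanged. On rectangles the exponent is optimal (Theorem 3.1). On triangles it can be raised exactly when the meshes are *balanced* in the sense of Definition 4.1 (Theorem 4.1). Every triangle shape occurs in a balanced periodic pattern, namely its Napoleon tiling. These patterns give order $3-\varepsilon$ (Theorem 5.1), although adjacent tiles never form a parallelogram unless the triangle is equilateral. On an equilateral domain with its uniform mesh, the supremum of the attainable orders is four (Theorem 5.2). We know of no earlier necessary and sufficient condition of this kind, nor of the Napoleon examples, even for the Poisson equation.

Two familiar ideas enter the proofs. Negative norm estimates are converted into accuracy by averaging, as in [2]. An energy is bounded below by means of a null Lagrangian, as in the translation method for composites [10].

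We write $\|\cdot\|_{m,r}$, $\|\cdot\|_m$, and $\|\cdot\|$ for the norms of $W^{m,r}(\Omega)$, $H^m(\Omega)$, and $L^2(\Omega)$. The space $H^{-1}$, with norm $\|\cdot\|_{-1}$, is the dual of $H^1(\Omega)$. Constants $c,C>0$ do not depend on $h$, which is taken sufficiently small.

Section 2 recalls the scheme. Section 3 reduces the control error to an elliptic defect and treats rectangles. Section 4 proves the mesh criterion, and Section 5 gives the examples.

## 2. MIXED METHODS FOR OPTIMAL CONTROL PROBLEMS

Let $\Omega$ be a convex polygon, $\boldsymbol V=H_0(\operatorname{div};\Omega)$, $W=L^2(\Omega)$, and $L^*w=w-w_t-\int_t^Tw\,ds$. The optimality system of [16] reads, for $\boldsymbol v\in\boldsymbol V$ and $w\in W$,

$$(\boldsymbol p_{tt},\boldsymbol v)+(L\operatorname{div}\boldsymbol p,\operatorname{div}\boldsymbol v)=-(f+u,\operatorname{div}\boldsymbol v),\tag{2.1}$$

$$(y_{tt},w)-(L\operatorname{div}\boldsymbol p,w)=(f+u,w),\qquad (z_{tt},w)=(y-y_d,w),\tag{2.2}$$

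$$(\boldsymbol q_{tt},\boldsymbol v)+(L^*(\operatorname{div}\boldsymbol q-z),\operatorname{div}\boldsymbol v)=(\boldsymbol p-\boldsymbol p_d,\boldsymbol v),\tag{2.3}$$

$$u=\max\{0,\overline z\}+\operatorname{div}\boldsymbol q-z.\tag{2.4}$$

Here $\overline z$ is the mean over $\Omega\times J$. The initial values of $y$ and $\boldsymbol p$ come from (1.3), and $z,z_t,\boldsymbol q,\boldsymbol q_t$ vanish at $t=T$. We call a problem *smooth* if $y,\boldsymbol p,z,\boldsymbol q,u$ are $C^\infty$ on $\overline\Omega\times J$.

Let $\{\mathcal T_h\}$ be a conforming, shape regular, quasi-uniform family of triangulations or rectangulations. Let $\boldsymbol V_h\times W_h\subset\boldsymbol V\times W$ be the lowest order Raviart–Thomas pair. The $L^2$-projection $P_h$ and the canonical interpolation $\Pi_h$ satisfy $\operatorname{div}\Pi_h=P_h\operatorname{div}$. We also apply $\Pi_h$ to fields with nonzero normal trace. The discrete solution $(\boldsymbol p_h,y_h,\boldsymbol q_h,z_h,u_h)$ satisfies (2.1)–(2.4) in the discrete spaces, with initial values $P_hy_j$ and $\Pi_h\nabla y_j$, $j=0,1$.

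**Definition 2.1.** Linear operators $G_h:W_h\to L^2(\Omega)$ form an *admissible recovery* if, for some $\nu\in(0,1]$,

$$\|G_hw\|\le C\|w\|\quad(w\in W_h),\qquad \|g-G_hP_hg\|\le Ch^\nu\|g\|_1\quad(g\in H^1(\Omega)).$$

This covers patch recovery as well as nonlocal filters. It does not cover procedures that use the data or a second mesh.

Let $A$ be the operator $-\Delta$ with the Neumann condition, acting on functions of mean zero. We use two known results for convex polygons. First [6, Chaps. 3–5], if $r\in(1,2)$ is so close to one that $3-2/r<\pi/\omega$ for every interior angle $\omega$, then

$$\|A^{-1}g\|_2\le C\|g\|,\qquad \|A^{-1}g\|_{3,r}\le C\|g\|_1.\tag{2.5}$$

Second [12], on quasi-uniform triangulations the Dirichlet Ritz projection onto continuous piecewise linear functions is bounded in $W^{1,\infty}$, uniformly in $h$.

Define $\nabla_h:W_h\to\boldsymbol V_h$ by $(\nabla_hw,\boldsymbol v_h)=-(w,\operatorname{div}\boldsymbol v_h)$. The operator $A_h=-\operatorname{div}\nabla_h$ is symmetric and positive definite on the subspace $W_h^0$ of functions with mean zero.

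## 3. A PRIORI ERROR ESTIMATES AND A LOWER BOUND

For $\boldsymbol v\in\boldsymbol V\cap H^1(\Omega)^2$, let $R_h\boldsymbol v$ be the field nearest to $\boldsymbol v$ in $L^2$ among those in $\boldsymbol V_h$ with divergence $P_h\operatorname{div}\boldsymbol v$. The error $\boldsymbol E=\boldsymbol v-R_h\boldsymbol v$ satisfies $\|\boldsymbol E\|\le Ch\|\boldsymbol v\|_1$ and is orthogonal to the solenoidal fields in $\boldsymbol V_h$. Hence there is a unique *defect* $d_h\boldsymbol v\in W_h^0$ with

$$(d_h\boldsymbol v,\operatorname{div}\boldsymbol v_h)=(\boldsymbol E,\boldsymbol v_h)\qquad\forall\,\boldsymbol v_h\in\boldsymbol V_h.$$

For $\phi\in H^2(\Omega)$ put

$$b_h(\boldsymbol v,\phi)=-(\boldsymbol E,\Pi_h\nabla\phi)=((I-P_h)\operatorname{div}\boldsymbol v,\phi-P_h\phi)+(\boldsymbol E,(I-\Pi_h)\nabla\phi).\tag{3.1}$$

**Lemma 3.1.** *For $g\in L^2(\Omega)$ with mean zero, $w\in W_h^0$, and smooth $\boldsymbol v\in\boldsymbol V$,*

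$$(d_h\boldsymbol v,g)=b_h(\boldsymbol v,A^{-1}g),\qquad \|d_h\boldsymbol v\|\le Ch^2\|\boldsymbol v\|_2,\tag{3.2}$$

$$d_h\nabla A^{-1}g=A_h^{-1}P_hg-P_hA^{-1}g,\tag{3.3}$$

$$\|A_h^{-1}w-P_hA^{-1}w\|\le Ch^2\|w\|,\qquad \|A_h^{-1}w\|\le C(\|w\|_{-1}+h^2\|w\|).\tag{3.4}$$

**Proof.** Testing with $\boldsymbol v_h=-\Pi_h\nabla A^{-1}g$ gives the identity in (3.2) for all $\boldsymbol v\in\boldsymbol V\cap H^1(\Omega)^2$. By (3.1) and (2.5),

$$\|d_h\boldsymbol v\|\le Ch\big(\|(I-P_h)\operatorname{div}\boldsymbol v\|+h\|\boldsymbol v\|_1\big),$$

which completes (3.2). The field $R_h\nabla A^{-1}g$ is orthogonal to the discrete solenoidal fields, so it equals $\nabla_hA_h^{-1}P_hg$. This gives (3.3). The last display with $\boldsymbol v=\nabla A^{-1}w$ gives the first estimate in (3.4), and the second follows from it. □

In particular, the eigenvalues of $A_h$ are bounded below by some $c>0$.

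**Lemma 3.2.** *Let $s\in\{0,1\}$ and $0\le\sigma\le2$. Suppose that $\|d_h\boldsymbol v\|_{-s}\le Ch^{2+\sigma}\|\boldsymbol v\|_{4,\infty}$ for all smooth $\boldsymbol v\in\boldsymbol V$. Then, for every smooth problem,*

$$\|P_hu-u_h\|_{L^2(H^{-s})}\le Ch^{2+\sigma}.$$

**Proof.** For $g\in L^2(J)$, let $S_\lambda g$ solve $w''+\lambda Lw=g$ with $w(0)=w'(0)=0$. Let $L^{-1}g$ solve $Lw=g$ with $w(0)=0$. Integrating both equations once, we see that $w=\lambda S_\lambda g-L^{-1}g$ satisfies

$$\lambda^{-1}w'+w+\int_0^t(1-t+t')w(t')\,dt'=-\lambda^{-1}(L^{-1}g)',\qquad w(0)=0.$$

Multiply by $w$, integrate, and apply Gronwall's lemma to $\int_0^tw^2$. In the operator norm of $L^2(J)$ this gives

$$\|\lambda S_\lambda-L^{-1}\|\le C\lambda^{-1},\qquad \|S_\lambda\|\le C\lambda^{-1}\qquad(\lambda\ge c).\tag{3.5}$$

The spatial means of $(y,z,u)$ and of $(y_h,z_h,u_h)$ satisfy the optimality system of the same strictly convex scalar control problem. Thus $P_hu-u_h$ takes values in $W_h^0$.

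Let $A_h\varphi=\lambda\varphi$ with $\varphi\in W_h^0$ and $\|\varphi\|=1$. Set

$$a_1=(\operatorname{div}(\boldsymbol p-\boldsymbol p_h),\varphi),\qquad a_2=(y-y_h,\varphi),\qquad a_3=(u-u_h,\varphi),$$

$$\alpha=(d_h\boldsymbol p_{tt},\varphi),\qquad\beta=(d_h(\boldsymbol p-\boldsymbol q_{tt}),\varphi).$$

The field $\boldsymbol v_h=-\lambda^{-1}\nabla_h\varphi$ has divergence $\varphi$, and

$$(\boldsymbol v-\boldsymbol\xi_h,\boldsymbol v_h)=(d_h\boldsymbol v,\varphi)+\lambda^{-1}(\operatorname{div}(\boldsymbol v-\boldsymbol\xi_h),\varphi)\qquad\forall\,\boldsymbol\xi_h\in\boldsymbol V_h.$$

Testing the error equations for (2.1)–(2.4) with $\boldsymbol v_h$ and $\varphi$ therefore yields

$$\lambda^{-1}a_1''+La_1=-a_3-\alpha,\qquad a_2''=La_1+a_3,\qquad a_3''+\lambda L^*a_3=a_1-a_2+\lambda\beta.$$

The functions $a_1,a_2$ have zero Cauchy data at $0$, and $a_3$ has zero Cauchy data at $T$. Hence

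$$a_1=-\lambda S_\lambda(a_3+\alpha),\qquad a_2=S_\lambda(a_3+\alpha)-S_0\alpha,\qquad a_3=S_\lambda^*(a_1-a_2+\lambda\beta).$$

With $Q_\lambda=(I+(1+\lambda)S_\lambda^*S_\lambda)^{-1}$, we obtain

$$a_3=B_\lambda\alpha+\lambda Q_\lambda S_\lambda^*\beta,\qquad B_\lambda=Q_\lambda S_\lambda^*\big(S_0-(1+\lambda)S_\lambda\big).\tag{3.6}$$

Since $\|Q_\lambda\|\le1$ and $\|Q_\lambda-I\|\le C/\lambda$, estimate (3.5) shows that

$$\|a_3-(L^{-1})^*\beta\|_{L^2(J)}\le C\lambda^{-1}\big(\|\alpha\|_{L^2(J)}+\|\beta\|_{L^2(J)}\big).$$

Sum the squares over an eigenbasis. With the smooth field $\boldsymbol\xi=(L^{-1})^*(\boldsymbol p-\boldsymbol q_{tt})$, this gives

$$\|P_hu-u_h-d_h\boldsymbol\xi\|_{L^2(L^2)}\le C\|A_h^{-1}d_h\boldsymbol p_{tt}\|_{L^2(L^2)}+C\|A_h^{-1}d_h(\boldsymbol p-\boldsymbol q_{tt})\|_{L^2(L^2)}.$$

The hypothesis, (3.2), and (3.4) finish the proof. □

For the lower bounds, let $X=\{\psi\in C^\infty(\overline\Omega):\partial_{\boldsymbol n}\psi=0\}$ and fix $0\ne\theta\in C_c^\infty(0,T)$. For $\psi\in X$, the functions

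$$y=\theta''\psi,\qquad\boldsymbol p=\theta''\nabla\psi,\qquad\boldsymbol q=\theta\nabla\psi,\qquad z=\theta\Delta\psi,\qquad u=0\tag{3.7}$$

solve the smooth problem with $f=y_{tt}-L\Delta y$, $y_d=y-z_{tt}$, $\boldsymbol p_d=0$, and $y_0=y_1=0$.

**Lemma 3.3.** *For problem (3.7), any admissible recovery, and any $\phi\in X$,*

$$|b_h(\nabla\psi,\phi)|^2\le Ch^2\|\psi\|_3\|\phi\|_3^2\Big(\|u-G_hu_h\|_{L^2(L^2)}+h^{2+\nu}\|\psi\|_3\Big),\tag{3.8}$$

*where $C$ is independent of $\psi$ and $\phi$.*

**Proof.** Put $d=d_h\nabla\psi$. In (3.6) we now have $\beta=0$ and $\alpha=(d,\varphi)\theta^{(4)}$. In particular, $u_h$ depends linearly on $\psi$.

The function $\lambda\mapsto\lambda B_\lambda\theta^{(4)}$ is continuous and tends to $(L^{-1})^*(S_0-L^{-1})\theta^{(4)}$ as $\lambda\to\infty$. The operators $Q_\lambda$, $S_\lambda^*$, and $(L^{-1})^*$ are injective, and $S_0\theta^{(4)}=\theta''$. If this function or its limit vanished, we would therefore have $(\theta'')''=L\theta''$. The zero initial data would then force $\theta=0$. Consequently

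$$c\le\lambda\|B_\lambda\theta^{(4)}\|_{L^2(J)}\le C\tag{3.9}$$

on the spectra of all $A_h$. Thus $\|A_h^{-1}d\|\le C\|u_h\|_{L^2(L^2)}$ and $\|A_hu_h\|_{L^2(L^2)}\le Ch^2\|\psi\|_3$.

Compare $u_h$ with $P_hA^{-1}A_hu_h$ by means of (3.4), and use Definition 2.1. This gives

$$\|u_h-G_hu_h\|_{L^2(L^2)}\le Ch^\nu\|A_hu_h\|_{L^2(L^2)}\le Ch^{2+\nu}\|\psi\|_3.$$

Finally, let $g=-\Delta\phi$. As $\nabla_hP_hg$ is the $L^2$-projection of $\nabla g$ onto $\boldsymbol V_h$,

$$|b_h(\nabla\psi,\phi)|^2=|(d,P_hg)|^2\le\|A_h^{-1}d\|\,\|d\|\,\|\nabla g\|^2.$$

Since $u=0$, these estimates imply (3.8). □

**Theorem 3.1.** *Let $\Omega$ be a rectangle. There is a smooth problem such that, for every quasi-uniform family of rectangulations and every admissible recovery,*

$$\|u-G_hu_h\|_{L^2(L^2)}\ge ch^2,\qquad\|P_hu-u_h\|_{L^2(L^2)}\ge ch^2.$$

**Proof.** For $\Omega=(0,l_1)\times(0,l_2)$, take $\psi=\cos(\pi x_1/l_1)$ in (3.7). Then $\Pi_h\nabla\psi$ is the piecewise linear interpolant of $\nabla\psi$ in $x_1$, so the last term of (3.1) with $\phi=\psi$ is $O(h^4)$. Hence

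$$b_h(\nabla\psi,\psi)=-(\pi/l_1)^2\|\psi-P_h\psi\|^2+O(h^4)\le-ch^2.$$

Now apply (3.8). The second bound is the case $G_h=I$. □

## 4. SUPERCONVERGENCE ON TRIANGULAR MESHES

From now on the elements are triangles. We use the notation

$$\zeta=x_1+ix_2,\qquad\partial=\tfrac12(\partial_1-i\partial_2),\qquad\operatorname{curl}w=(\partial_2w,-\partial_1w).$$

Let $Y_h$ be the space of complex continuous piecewise linear functions vanishing on $\partial\Omega$, and let $I_h$ be nodal interpolation. Let $c_h$ and $o_h$ be the complex piecewise constant functions equal to the centroid and the circumcenter of each element. Put

$$\boldsymbol r=x-P_hx,\qquad\rho=\zeta-c_h,\qquad M_h=P_h(\boldsymbol r\boldsymbol r^{\mathsf T}),\qquad\kappa_h=\frac1{2|\Omega|}\int_\Omega\operatorname{tr}M_h.$$

**Definition 4.1.** The family $\{\mathcal T_h\}$ is *balanced* if, for some $\gamma\in(0,1]$,

$$\delta_h:=\min_{w\in Y_h}\big\|\tfrac12(o_h-c_h)-\partial w\big\|\le Ch^{1+\gamma},\qquad\|M_h-\kappa_hI\|_{-1}\le Ch^{2+\gamma}.\tag{4.1}$$

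Both estimates hold with $\gamma=0$ on every family. The second says that the inertia of the elements is isotropic and constant on average.

For $w\in Y_h$ define

$$e_h=(I-I_h)(\zeta^2/2)-w,\qquad\eta=\tfrac12(o_h-c_h)-\partial w.$$

These functions are related by

$$\partial e_h=\rho+\eta.\tag{4.2}$$

Indeed, place the origin at the circumcenter of an element with circumradius $R$. Its vertices satisfy $\zeta^2=s_1\zeta-s_2+s_3\bar\zeta/R^2$, where the $s_j$ are their elementary symmetric functions. So $\partial I_h(\zeta^2/2)=s_1/2=3c_h/2$, which gives (4.2).

For real $\phi$ and $\boldsymbol v$, write $D^\circ\boldsymbol v=D\boldsymbol v-\frac12(\operatorname{div}\boldsymbol v)I$ and

$$\boldsymbol F_\phi=\operatorname{Im}(2\partial^2\phi\,\operatorname{curl}e_h),\qquad\Phi(\boldsymbol v,\phi)=\nabla\operatorname{div}\boldsymbol v\,(\nabla\phi)^{\mathsf T}+2(D^\circ\boldsymbol v)^{\mathsf T}D^\circ\nabla\phi.$$

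If $\boldsymbol v\in\boldsymbol V$ is smooth, $\phi\in H^2(\Omega)$, and $\partial_{\boldsymbol n}\phi=0$, then

$$\int_\Omega\operatorname{tr}\Phi=\int_\Omega\big(\nabla\operatorname{div}\boldsymbol v\cdot\nabla\phi+2D\boldsymbol v:D^2\phi-\operatorname{div}\boldsymbol v\,\Delta\phi\big)=0.\tag{4.3}$$

This follows from $\int D\boldsymbol v:D^2\phi=-\int\nabla\operatorname{div}\boldsymbol v\cdot\nabla\phi=\int\operatorname{div}\boldsymbol v\,\Delta\phi$. The boundary terms vanish because, on each side, $\nabla\phi$ is tangential and $\boldsymbol v\cdot\boldsymbol n=0$.

**Lemma 4.1.** *(i) Let $(s,s')=(2,2)$ or $(\infty,1)$, and let $\|w\|_{0,s}\le Ch^2$. For smooth $\boldsymbol v\in\boldsymbol V$ and $\phi\in W^{3,s'}(\Omega)$,*

$$\Big|b_h(\boldsymbol v,\phi)-\int_\Omega M_h:\Phi(\boldsymbol v,\phi)\Big|\le C\|\boldsymbol v\|_{3,\infty}\Big(h^3\|\phi\|_{3,s'}+h\int_\Omega|\eta|\,|D^2\phi|\Big).\tag{4.4}$$

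*(ii) If $w$ is the minimizer in (4.1), then $\|w\|+\|e_h\|+h\|\nabla e_h\|\le Ch^2$. Moreover, for $\psi,\phi\in X$,*

$$b_h(\nabla\psi,\phi)=(M_h\nabla\Delta\psi,\nabla\phi)+(\boldsymbol F_\psi,\boldsymbol F_\phi)+O\big(h^3\|\psi\|_{4,\infty}\|\phi\|_{4,\infty}\big).\tag{4.5}$$

**Proof.** The solenoidal fields in $\boldsymbol V_h$ are the curls of real functions in $Y_h$. If $\mathcal P$ is the orthogonal projection onto them, then $\boldsymbol E=(I-\mathcal P)(I-\Pi_h)\boldsymbol v$. We first show that

$$\|\boldsymbol E\|_{0,\infty}+\|\operatorname{div}\boldsymbol E\|_{0,\infty}\le Ch\|\boldsymbol v\|_{2,\infty}.\tag{4.6}$$

Let $\varpi$ be the continuous piecewise quadratic that vanishes at the vertices and satisfies $\partial_{\boldsymbol t}^2\varpi=\partial_{\boldsymbol t}(\boldsymbol v\cdot\boldsymbol n)$ at the edge midpoints. Here the tangent is oriented so that $\operatorname{curl}\varpi\cdot\boldsymbol n=\partial_{\boldsymbol t}\varpi$. Then $\varpi=0$ on $\partial\Omega$ and $\nabla\varpi=O(h)$. Also $(I-\Pi_h)\boldsymbol v=\operatorname{curl}\varpi+O(h^2)$, because equality holds on an element when $\boldsymbol v$ is affine (cf. [9, Lemma 2.2]). Apply the stability of the Ritz projection to $\varpi$, and an inverse inequality to the projection of the remainder. This bounds $\boldsymbol E$. The bound on its divergence is immediate.

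Next put $a=2\partial^2\phi$. If $\phi$ is quadratic, then $\nabla\phi$ differs from $\operatorname{Im}(a\operatorname{curl}(\zeta^2/2))$ by a Raviart–Thomas field. Since $\Pi_h\operatorname{curl}=\operatorname{curl}I_h$, we then have

$$(I-\Pi_h)\nabla\phi=\operatorname{Im}\big(a\operatorname{curl}(I-I_h)(\zeta^2/2)\big).$$

For general $\phi$, let $a_h$ be a Clément interpolant of $a$, and define $\boldsymbol Z_\phi$ by

$$(I-\Pi_h)\nabla\phi-\operatorname{curl}\operatorname{Im}I_h(a_hw)=\boldsymbol F_\phi+\boldsymbol Z_\phi.\tag{4.7}$$

The remainder vanishes on $\tau$ if $\phi$ is quadratic on the patch $\omega_\tau$ of neighboring elements. By the Bramble–Hilbert lemma,

$$\|\boldsymbol Z_\phi\|_{0,j,\tau}\le C(h^2+\|w\|_{0,\infty,\tau})|\phi|_{3,j,\omega_\tau},\qquad j=1,2.$$

Summation and inverse inequalities give

$$\|\boldsymbol Z_\phi\|_{0,1}\le Ch^2\|\phi\|_{3,s'},\qquad\|\boldsymbol Z_\phi\|\le Ch^2\|\phi\|_{3,\infty}.\tag{4.8}$$

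(i) We work modulo $O(h^3\|\boldsymbol v\|_{3,\infty}\|\phi\|_{3,s'})$. By Taylor expansion, the first term on the right of (3.1) is $(M_h\nabla\operatorname{div}\boldsymbol v,\nabla\phi)$. By (4.6)–(4.8), the second is $(\boldsymbol E,\boldsymbol F_\phi)$. With $\boldsymbol j=(1,i)$, we have $-i\operatorname{curl}e_h=2(\partial e_h)\boldsymbol j-\nabla e_h$. Together with (4.2), this gives the key identity

$$\boldsymbol F_\phi=2(D^\circ\nabla\phi)\boldsymbol r+2\operatorname{Re}(a\eta\boldsymbol j)-\operatorname{Re}(a\nabla e_h).$$

The last term is negligible by (4.6), since

$$\int_\Omega\boldsymbol E\cdot a\nabla e_h=-\int_\Omega e_h(a\operatorname{div}\boldsymbol E+\boldsymbol E\cdot\nabla a).$$

The middle term produces the last term of (4.4). In the first term we may replace $D^\circ\nabla\phi$ by its element averages. As $P_h\boldsymbol r=0$, we may then replace $\boldsymbol E$ by $\boldsymbol E-P_h\boldsymbol E=(P_hD^\circ\boldsymbol v)\boldsymbol r+O(h^2)$. The result is $2\int M_h:(D^\circ\boldsymbol v)^{\mathsf T}D^\circ\nabla\phi$, which proves (4.4).

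(ii) Integration by parts gives the null Lagrangian identity

$$\int_\Omega\nabla g\cdot\nabla\bar\xi=4\int_\Omega\partial g\,\overline{\partial\xi}\qquad(g\in H^1,\ \xi\in H_0^1).\tag{4.9}$$

By (4.2), the minimizer of $\|\eta\|$ also minimizes $\|\partial e_h\|$. Thus $\nabla e_h$ is orthogonal to $\nabla Y_h$, and $\|\nabla e_h\|\le Ch$. Duality yields $\|e_h\|\le C(h\|\nabla e_h\|+\|e_h\|_{L^2(\partial\Omega)})\le Ch^2$, and the bound on $w$ follows.

For real $\xi\in Y_h$ and $a=2\partial^2\psi$, the same orthogonality gives

$$(\boldsymbol F_\psi,\operatorname{curl}\xi)=\operatorname{Im}\int_\Omega\big(\nabla e_h\cdot\nabla(I-I_h)(a\xi)+e_h\operatorname{div}(\xi\nabla a)\big)=O(h^2\|\psi\|_{4,\infty}\|\xi\|_1).$$

For $\boldsymbol v=\nabla\psi$, identity (4.7) gives $\boldsymbol E=(I-\mathcal P)(\boldsymbol F_\psi+\boldsymbol Z_\psi)$. Hence $\|\boldsymbol E-\boldsymbol F_\psi\|\le Ch^2\|\psi\|_{4,\infty}$. Inserting this into $(\boldsymbol E,\boldsymbol F_\phi)$ proves (4.5). □

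**Lemma 4.2.** *Suppose that, for some $\sigma\in(0,1]$ and $l\ge4$,*

$$|b_h(\nabla\psi,\phi)|\le Ch^{2+\sigma}\|\psi\|_{l,\infty}\|\phi\|_{l,\infty}\qquad\forall\,\psi,\phi\in C_c^\infty(\Omega).$$

*Then the family is balanced.*

**Proof.** Let $w$ be the minimizer in (4.1). For real $\chi\in C_c^\infty(\Omega)$, $\boldsymbol k=(\cos\vartheta,\sin\vartheta)$, and $N\ge1$, put

$$\Psi=\psi_1+i\psi_2=\chi\exp(iN\boldsymbol k\cdot x).$$

Direct differentiation, using the symmetry of $M_h$, gives

$$2\partial^2\psi_j=-\tfrac12N^2\exp(-2i\vartheta)\psi_j+O(N),$$

$$M_h\nabla\Delta\Psi\cdot\nabla\overline\Psi=\big(-N^4\chi^2+iN^3\boldsymbol k\cdot\nabla(\chi^2)\big)\,\boldsymbol k^{\mathsf T}M_h\boldsymbol k+O(h^2N^2).$$

Apply (4.5) and the hypothesis to

$$N^{-4}\big[b_h(\nabla\psi_1,\psi_1)+b_h(\nabla\psi_2,\psi_2)\big]\quad\text{and}\quad N^{-3}\big[b_h(\nabla\psi_2,\psi_1)-b_h(\nabla\psi_1,\psi_2)\big].$$

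Choose $N=h^{-\gamma}$ with $\gamma=\sigma/(2l+1)$. We find that, uniformly in $\vartheta$, both integrals

$$\int_\Omega\chi^2\Big(\tfrac14\big|\operatorname{Im}(\exp(-2i\vartheta)\nabla e_h)\big|^2-\boldsymbol k^{\mathsf T}M_h\boldsymbol k\Big),\qquad\int_\Omega(\boldsymbol k^{\mathsf T}M_h\boldsymbol k)\,\boldsymbol k\cdot\nabla(\chi^2)\tag{4.10}$$

are $O(h^{2+\gamma}\|\chi\|_{l,\infty}^2)$. The same holds for their Fourier coefficients in $\vartheta$.

Put $\mu_h=P_h|\rho|^2$ and $m_h=P_h(\rho^2)$. Then

$$\boldsymbol k^{\mathsf T}M_h\boldsymbol k=\tfrac12\mu_h+\tfrac12\operatorname{Re}(\exp(-2i\vartheta)m_h),$$

while the term containing $e_h$ equals $\frac18|\nabla e_h|^2$ plus fourth harmonics. By (4.9) with $g=\xi=\chi e_h$, and by (4.2), the zeroth coefficient of the first integral is

$$\frac18\int_\Omega\chi^2(|\nabla e_h|^2-4\mu_h)=\frac12\|\chi\eta\|^2+O(h^3\|\chi\|_{1,\infty}^2).$$

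Its second harmonic bounds $\int\chi^2m_h$, and hence $\int\chi\chi'm_h$ by polarization. The first harmonic of the second integral is

$$\int_\Omega\big(\tfrac12\mu_h\partial(\chi^2)+\tfrac14\overline{m_h}\,\bar\partial(\chi^2)\big),$$

and its second term has just been bounded. Polarizing again, we obtain for real $\chi,\chi'\in C_c^\infty(\Omega)$

$$\|\chi\eta\|^2\le Ch^{2+\gamma}\|\chi\|_{l,\infty}^2,\tag{4.11}$$

$$\Big|\int_\Omega m_h\chi\chi'\Big|+\Big|\int_\Omega\mu_h\nabla(\chi\chi')\Big|\le Ch^{2+\gamma}\|\chi\|_{l+1,\infty}\|\chi'\|_{l+1,\infty}.\tag{4.12}$$

It remains to reach the boundary. Let $\chi$ be a standard cutoff, zero within distance $\ell$ of $\partial\Omega$ and one beyond distance $2\ell$. Using $I_h(\chi w)$ as a competitor in (4.1), we get

$$\delta_h\le\|\chi\eta\|+Ch\ell^{1/2}+Ch^2\ell^{-1}.\tag{4.13}$$

Let $\|g\|_1\le1$, and let the subscript $\ell$ denote mollification at scale $\ell$. Then $\|g-\chi^2g_\ell\|_{0,1}\le C\ell^{1/2}$. If $g$ has mean zero, write $g=\operatorname{div}\boldsymbol\xi$ with $\boldsymbol\xi\in H_0^1(\Omega)^2$ and $\|\boldsymbol\xi\|_1\le C$. The Poincaré inequality in the boundary strip then also gives $\|g-\operatorname{div}(\chi^2\boldsymbol\xi_\ell)\|_{0,1}\le C\ell^{1/2}$. Since $|m_h|\le\mu_h\le Ch^2$, estimate (4.12) implies, for a fixed $l'\ge2l$,

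$$\|m_h\|_{-1}+\|\mu_h-2\kappa_h\|_{-1}\le Ch^2(\ell^{1/2}+h^\gamma\ell^{-l'}).$$

Take $\ell=h^{\gamma/(2l')}$. This estimate, (4.11), and (4.13) give (4.1) with a smaller positive exponent. □

**Lemma 4.3.** *For every $\varepsilon\in(0,1)$ there is an admissible recovery such that, for every smooth problem,*

$$\|u-G_hu_h\|_{L^2(L^2)}\le Ch^4+Ch^{-\varepsilon}\|P_hu-u_h\|_{L^2(H^{-1})}.$$

**Proof.** Let $X_H$ be the Lagrange space of degree at least $4/\varepsilon$ on a quasi-uniform triangulation of size $H\simeq h^\varepsilon$. Define $G_hw$ as the minimizer of $\|P_h\xi-w\|$ over $\xi\in X_H$. For such $\xi$ and small $h$,

$$\|\xi-P_h\xi\|\le C(h/H)\|\xi\|\le\tfrac12\|\xi\|.$$

So the minimizer is unique, and $G_hP_h$ is the identity on $X_H$. For $\xi=G_hw$ and $s=0,1$,

$$\|\xi\|^2\le4\|P_h\xi\|^2=4(w,\xi)\le CH^{-s}\|w\|_{-s}\|\xi\|.$$

The case $s=0$ shows that $G_hP_h$ is a uniformly bounded projection onto $X_H$. This gives admissibility and $\|u-G_hP_hu\|\le Ch^4$. The case $s=1$, applied to $w=P_hu-u_h$, completes the proof. □

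**Theorem 4.1.** *For a quasi-uniform family of triangulations of a convex polygon, the following are equivalent.*

*(a) There are $\sigma>0$ and an admissible recovery such that $\|u-G_hu_h\|_{L^2(L^2)}=O(h^{2+\sigma})$ for every smooth problem.*

*(b) The family is balanced.*

**Proof.** Assume (a). For the problems (3.7), the linear maps $\psi\mapsto h^{-2-\sigma}G_hu_h$ are continuous and pointwise bounded on the Fréchet space $X$. By the Banach–Steinhaus theorem, $\|G_hu_h\|_{L^2(L^2)}\le Ch^{2+\sigma}\|\psi\|_{l,\infty}$ for some $l\ge4$. By (3.8), the hypothesis of Lemma 4.2 holds with exponent $\frac12\min\{\sigma,\nu\}$. This proves (b).

Assume (b), and let $\boldsymbol v\in\boldsymbol V$ be smooth with $\|\boldsymbol v\|_{3,\infty}\le1$. The functional

$$\phi\mapsto b_h(\boldsymbol v,\phi)-\kappa_h\int_\Omega\operatorname{tr}\Phi(\boldsymbol v,\phi)$$

has norm $O(h^2)$ on $H^2(\Omega)$. By Lemma 4.1 with the minimizing $w$, it has norm $O(h^{2+\gamma})$ on $H^3(\Omega)$. Put $s=2-2/r$, with $r$ from (2.5). By interpolation, its norm on $H^{2+s}(\Omega)\supset W^{3,r}(\Omega)$ is $O(h^{2+\gamma s})$. Now (2.5), (3.2), and (4.3) give $\|d_h\boldsymbol v\|_{-1}\le Ch^{2+\gamma s}$. Lemmas 3.2 and 4.3 with $\varepsilon=\gamma s/2$ prove (a). □

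**Remark 4.1.** Uniform meshes of non-equilateral triangles are not balanced, because $M_h$ is a constant anisotropic matrix. The square criss-cross mesh is isotropic on average but violates the first condition in (4.1). Its interior vertex stars are invariant under a quarter turn, so $o_h-c_h$ is orthogonal to $\partial Y_h$ and $\delta_h\ge ch$.

**Remark 4.2.** By (3.3), the same proof applies to the mixed solution $\psi_h$ of the Neumann problem for the Poisson equation. There is a $\sigma>0$ with $\|P_h\psi-\psi_h\|_{-1}=O(h^{2+\sigma})$ for all $\psi\in X$ of mean zero if and only if the family is balanced.

## 5. NAPOLEON MESHES

Take any triangle $\tau_0$ and erect an equilateral triangle outwards on each side. By Napoleon's theorem, the three centers form an equilateral triangle. The rotations through $2\pi/3$ about these centers therefore generate a crystallographic group $\Gamma$. The images of the four triangles form a periodic edge-to-edge triangulation of the plane, the *Napoleon tiling* (see [13]).

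Each edge separates a copy of $\tau_0$ from an equilateral triangle. The rotation centers of $\Gamma$ are the centers of the erected triangles and of their images, so $\Gamma$ acts freely on the vertices. The action is also transitive.

**Lemma 5.1.** *On every Napoleon tiling there is a periodic continuous piecewise linear function $w$ with $\partial w=\frac12(o-c)$ on every tile, where $o$ and $c$ are its circumcenter and centroid. The mean of $\boldsymbol r\boldsymbol r^{\mathsf T}$ over a period is a multiple of the identity.*

**Proof.** Write $g\in\Gamma$ as $g\zeta=\omega_g\zeta+b_g$, where $\omega_g^3=1$. Let $\zeta_0,\zeta_1,\zeta_2$ be the vertices of $\tau_0$ in counterclockwise order. Define $w_0$ by the nodal values $w_0(g\zeta_0)=\omega_g^2$. Then $w_0\circ g=\omega_g^2w_0$, so

$$(\partial w_0)\circ g=\omega_g\,\partial w_0.$$

The function $o-c$ obeys the same rule. It therefore suffices to consider the four original triangles.

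On an erected triangle with center $c$, the function $w_0$ is a multiple of $\overline{\zeta-c}$. Hence $\partial w_0=0=o-c$ there.

Put $\omega=\exp(2\pi i/3)$. The counterclockwise rotation of the triangle erected on $\zeta_j\zeta_{j+1}$ takes $\zeta_{j+1}$ to $\zeta_j$. It follows that $w_0(\zeta_j)=\omega^j$. Thus $w_0$ maps $\tau_0$ onto an equilateral triangle and preserves orientation. Its Jacobian $|\partial w_0|^2-|\bar\partial w_0|^2$ is positive, so $\partial w_0\neq0$ on $\tau_0$. A suitable complex multiple of $w_0$ is the required function.

The mean of $\boldsymbol r\boldsymbol r^{\mathsf T}$ is a symmetric matrix invariant under rotation through $2\pi/3$. Such a matrix is a multiple of the identity. □

We call quasi-uniform triangulations of $\Omega$ *Napoleon meshes* if, outside a strip of width $Ch$ along $\partial\Omega$, they coincide with translates of one Napoleon tiling scaled by a factor comparable to $h$.

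Such meshes exist for every $\tau_0$ and every convex polygon. First translate the scaled tiling so that the corners of $\Omega$ are at distance at least $c_0h$ from its edges. For small $c_0$, the bad translations occupy only a small fraction of a period cell. Next fix $c_1\ll c_0$ and move the vertices near $\partial\Omega$ by $O(c_1h)$, so that they are at least $c_1h$ from the lines carrying the nearby sides. The tiles now meet $\Omega$ in convex polygons with sides comparable to $h$ and angles bounded away from $0$ and $\pi$. Subdivide these polygons by diagonals.

**Theorem 5.1.** *Let $\Omega$ be any convex polygon and $\tau_0$ any triangle. On the corresponding Napoleon meshes, every smooth problem satisfies*

$$\|P_hu-u_h\|_{L^2(H^{-1})}\le Ch^3,\qquad\|u-G_hu_h\|_{L^2(L^2)}\le Ch^{3-\varepsilon},$$

*where $\varepsilon\in(0,1)$ is arbitrary and $G_h$ is the recovery of Lemma 4.3.*

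**Proof.** Define $w\in Y_h$ by the rescaled function of Lemma 5.1 at the nodes outside the boundary strip, and by zero at the other nodes. Then $\|w\|_{0,\infty}\le Ch^2$ and $|\eta|\le Ch$. Moreover, $\eta=0$ outside a boundary strip $\Sigma$ of width $Ch$.

We use the inequality $\int_\Sigma|g|\le Ch\|g\|_{1,1}$. It bounds the right-hand side of (4.4) by $Ch^3\|\boldsymbol v\|_{3,\infty}\|\phi\|_{3,1}$. Let $\kappa I$ be the mean of $M_h$ over a period. The strip inequality and the Poincaré inequality on the interior period cells give

$$\Big|\int_\Omega(M_h-\kappa I):\Phi\Big|\le Ch^3\|\Phi\|_{1,1}\le Ch^3\|\boldsymbol v\|_{3,\infty}\|\phi\|_{3,1}.$$

Take $\phi=A^{-1}g$. By (4.3), (3.2), and (2.5),

$$\|d_h\boldsymbol v\|_{-1}\le Ch^3\|\boldsymbol v\|_{3,\infty}.\tag{5.1}$$

Lemmas 3.2 and 4.3 complete the proof. □

**Theorem 5.2.** *Let $\Omega$ be the equilateral triangle of side one, divided uniformly into equilateral triangles of side $h$. For every smooth problem and the recovery of Lemma 4.3,*

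$$h\|P_hu-u_h\|_{L^2(L^2)}+\|P_hu-u_h\|_{L^2(H^{-1})}\le Ch^4,\qquad\|u-G_hu_h\|_{L^2(L^2)}\le Ch^{4-\varepsilon}.$$

*There is a smooth problem for which $\|u-G_hu_h\|_{L^2(L^2)}\ge ch^4$ for every admissible recovery.*

**Proof.** *Upper bounds.* Let $e$ be an interior edge parallel to the $j$th side, with midpoint $x_e$ and normal $\boldsymbol n_j$. The basis field $\boldsymbol N_e$ with unit flux through $e$ is even about $x_e$. On its support, $I-\Pi_h$ annihilates constants and preserves oddness. Hence, for smooth $\boldsymbol v$,

$$((I-\Pi_h)\boldsymbol v,\boldsymbol N_e)=h^3(\mathcal D_j\boldsymbol v)(x_e)+O(h^5\|\boldsymbol v\|_{4,\infty}),\tag{5.2}$$

where $\mathcal D_j$ is a second order differential operator with constant coefficients independent of $h$. The same symmetry and the Bramble–Hilbert lemma give the classical bounds (cf. [3])

$$|((I-\Pi_h)\boldsymbol v,\boldsymbol v_h)|\le Ch^2\|\boldsymbol v\|_2\|\boldsymbol v_h\|,\qquad\|\Pi_h\boldsymbol v-R_h\boldsymbol v\|\le Ch^2\|\boldsymbol v\|_2\tag{5.3}$$

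for $\boldsymbol v\in\boldsymbol V\cap H^2(\Omega)^2$ and $\boldsymbol v_h\in\boldsymbol V_h$.

Let $\|\boldsymbol v\|_{4,\infty}\le1$, $\phi=A^{-1}g$, and $s\in\{0,1\}$. Even reflection in the sides gives $\|\phi\|_{2+s}\le C\|g\|_s$. Since $\Pi_h\boldsymbol v-R_h\boldsymbol v$ is solenoidal,

$$b_h(\boldsymbol v,\phi)=-((I-\Pi_h)\boldsymbol v,\Pi_h\nabla\phi)+(\Pi_h\boldsymbol v-R_h\boldsymbol v,(I-\Pi_h)\nabla\phi).$$

By (5.3), the last term is $O(h^{3+s}\|\phi\|_{2+s})$. Expand $\Pi_h\nabla\phi$ in the fields $\boldsymbol N_e$. Then (5.2), the identity $\int_e(x-x_e)=0$, and scaled trace inequalities give

$$b_h(\boldsymbol v,\phi)=-h^3\sum_{j=1}^3\ \sum_{e\perp\boldsymbol n_j}\int_e\mathcal D_j\boldsymbol v\;\partial_{\boldsymbol n_j}\phi+O(h^{3+s}\|\phi\|_{2+s}).$$

Let $\Theta_j(\ell)$ be the integral of $\mathcal D_j\boldsymbol v\,\partial_{\boldsymbol n_j}\phi$ over the parallel chord at distance $\ell$ from the $j$th side. It vanishes at the side and at the opposite vertex. By the trace theorem, its $W^{1+s,1}$ norm is at most $C\|\phi\|_{2+s}$. The inner sum, multiplied by $\sqrt3h/2$, is the trapezoidal rule for $\int\Theta_j$. Therefore

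$$b_h(\boldsymbol v,\phi)=h^2b_0(\boldsymbol v,\phi)+O(h^{3+s}\|g\|_s),$$

where $b_0$ is independent of $h$ and continuous in $\phi\in H^2$. By (5.1), it vanishes for $g\in H^1$, and by density for $g\in L^2$. Thus $\|d_h\boldsymbol v\|_{-s}\le Ch^{3+s}$. Lemmas 3.2 and 4.3 give the upper bounds.

*Lower bound.* If $\boldsymbol v_h$ has edge fluxes $F_e$, the element mass matrix gives (cf. [1])

$$\|\boldsymbol v_h\|^2=\frac1{\sqrt3}\sum_eF_e^2-\frac{h^2}{48}\|\operatorname{div}\boldsymbol v_h\|^2.$$

Minimizing over fields with a prescribed divergence, we obtain

$$A_h^{-1}=\Lambda_h^{-1}-\frac{h^2}{48}I,\qquad(\Lambda_hw)_\tau=\frac4{h^2}\sum_{\tau'\sim\tau}(w_\tau-w_{\tau'}),$$

where the sum runs over the elements sharing an edge with $\tau$.

Place a vertex of $\Omega$ at the origin. Let $\psi=\sum_{j=1}^3\cos(\boldsymbol k_j\cdot x)$, where $\boldsymbol k_j$ is parallel to the $j$th side and has length $k=4\pi/3$. This function is even across each side, so $A\psi=k^2\psi$.

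By the symmetry of the elements, $P_h\psi$ is a common multiple of the centroid values of $\psi$. The displacements from a centroid to its three neighbors have components $0,\pm h/2$ along $\boldsymbol k_j$. Hence $P_h\psi$ is an eigenfunction of $\Lambda_h$ with eigenvalue $16h^{-2}\sin^2(kh/4)$. It is then an eigenfunction of $A_h$ with an eigenvalue $\lambda_h$ satisfying

$$\lambda_h^{-1}=\frac{h^2}{16\sin^2(kh/4)}-\frac{h^2}{48}=\frac1{k^2}+\frac{k^2h^4}{3840}+O(h^6).$$

For problem (3.7), formulas (3.3) and (3.6) now give

$$u_h=-\Big(\frac{k^4h^4}{3840}+O(h^6)\Big)\,(B_{\lambda_h}\theta^{(4)})(t)\,P_h\psi.$$

Since $u=0$ and $G_hP_h\psi\to\psi$, the lower bound follows from (3.9). □

## 6. CONCLUSIONS

For smooth solutions and admissible recoveries, the exponent in (1.4) is optimal on quasi-uniform rectangulations of a rectangle. On quasi-uniform triangulations of a convex polygon, it can be raised exactly under condition (4.1). Napoleon meshes show that this condition does not force the elements to be nearly equilateral or to form parallelograms.

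We have not shown that order three is optimal for Napoleon meshes with a carefully designed boundary strip. The ceiling of four is proved only for the meshes of Theorem 5.2. Whether any quasi-uniform triangulations permit a higher order remains open.
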